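# SHADOW PRICES AND THE SUBDIFFERENTIAL OF THE VALUE FUNCTION FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting subdifferential of the value function of a parametric mathematical program with equilibrium constraints (MPEC) is usually estimated from above by Mordukhovich (M-) multipliers, or by enhanced M- and Clarke (C-) multipliers. We ask which of these multipliers are needed, and we single out a subset of the M-multipliers, called shadow multipliers. Suppose that the data are $C^1$, that restricted inf-compactness holds, and that every solution satisfies the MPEC no nonzero abnormal multiplier constraint qualification. We show that the shadow multipliers then suffice, and that they form the smallest such set determined by the first-order data of the unperturbed problem. Suppose in addition that the solution is unique and that the parameter is the right-hand side of all the constraints. Then the subdifferential equals the set of shadow multipliers if the constraints are affine and the objective is strictly convex. Equality also holds under the MPEC relaxed constant rank condition if the objective gradient avoids a set of lower dimension. Finally, for affine constraints and strictly convex quadratic objectives, deciding whether a given M-multiplier is a subgradient is $\Sigma_2^p$-complete. Hence no enhancement with polynomially checkable certificates is exact unless $\mathrm{NP}=\mathrm{coNP}$.

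**Key words.** mathematical program with equilibrium constraints, value function, limiting subdifferential, enhanced multiplier, shadow price, polynomial hierarchy

**AMS subject classifications.** 49J52, 90C31, 90C33, 90C60

## 1. Introduction

Much of the usefulness of a Lagrange multiplier comes from its interpretation as a price. We study how far this interpretation extends to the parametric mathematical program with equilibrium constraints (MPEC)

$$
(\mathrm{MPEC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le 0,\quad h(x,p)=0,\quad 0\le G(x,p)\perp H(x,p)\ge 0 ,
$$

in which all functions are $C^1$ on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. We write the constraints as $F(x,p)\in\Lambda\subseteq\mathbb R^N$, where

$$
F:=(g,h,G_1,H_1,\dots,G_m,H_m),\qquad \Lambda:=\mathbb R_-^{m_1}\times\{0\}^{m_2}\times C^m,
$$

and $C:=\{(a,b)\in\mathbb R^2\mid 0\le a\perp b\ge 0\}$. The feasible region, the optimal value and the solution set are denoted by $\mathcal X(p)$, $\mathcal V(p)$ and $\mathcal O(p)$. The perturbation is *canonical* if $f(x,p)=f(x)$, $F(x,p)=F(x)+p$, and the reference parameter is $p^*=0$. In this case we call the elements of the limiting subdifferential $\partial\mathcal V(0)$ *shadow prices*.

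Under the MPEC linear independence constraint qualification (MPEC-LICQ), the first-order behavior of $\mathcal V$ is governed by the strong (S-) multipliers; see Hu and Ralph [9] and [8, Corollaries 3.12 and 3.21]. Without it, S-multipliers need not exist. Lucet and Ye [12] bounded $\partial \mathcal V$ from above by means of M- and C-multipliers. Guo, Lin, Ye, and Zhang [8, Theorems 4.7 and 4.15] replaced these by *enhanced* M- and C-multipliers, whose signs must match the constraint violations along some sequence, as in [3, 11]. Directional estimates have since been obtained by Benko, Gfrerer, and Outrata [2], Bai and Ye [1], and Mao and Ye [13]. These results are inclusions. The equality for $\partial\mathcal V$ due to Mordukhovich, Nam, and Yen [14] requires the graph of $\mathcal X$ to be normally regular, which fails for canonical perturbations whenever some pair $(G_i,H_i)$ vanishes.

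The results of [8] thus suggest a question. Once some M-multipliers have been discarded, where does the process end? In other words, which M-multipliers are shadow prices?

We answer this question under restricted inf-compactness and the MPEC no nonzero abnormal multiplier constraint qualification (MPEC-NNAMCQ). An M-multiplier is an S-multiplier of the linearized problem after a suitable shift of its right-hand side, so it certifies a local minimizer of the shifted problem. The value function, however, depends only on global minimizers. We call an M-multiplier a *shadow multiplier* if the shift can be chosen so that this local minimizer is global up to an arbitrarily small slope.

We first show that $\partial\mathcal V(p^*)$ is estimated by shadow multipliers which are at the same time enhanced M-multipliers and enhanced C-multipliers (Theorem 3.3). This estimate is contained in both estimates of [8] and can be strictly smaller than their intersection. The results of [8] remain more general in that they allow Lipschitzian data and require only quasi-normality.

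We then prove that the estimate is an equality for canonical perturbations with a unique solution, under either of two further hypotheses. The first is a growth condition, which holds for affine constraints and a strictly convex objective (Theorem 3.5 and Corollary 3.6). The second is the MPEC relaxed constant rank (MPEC-RCR) condition together with a generic objective gradient (Theorem 3.9). It follows that no smaller set of multipliers determined by the first-order data of the unperturbed problem gives a valid estimate for all perturbations (Corollary 3.7).

The definition of a shadow multiplier has the form "there is a shift such that, for all competitors, an inequality holds." In section 4 we show that this alternation of quantifiers is intrinsic: recognizing shadow prices is $\Sigma_2^p$-complete for affine constraints and a strictly convex quadratic objective. Hardness in the polynomial hierarchy is known for multilevel linear programs [10, 19], and NP- and coNP-hardness are known for stationarity tests of piecewise affine functions [20]. A particular feature of our problem is that every right-hand side may be shifted, so the reduction cannot hold any constraint fixed.

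## 2. Preliminaries

Norms are Euclidean unless indicated otherwise. We write $\mathcal B_\delta(x)$ and $\bar{\mathcal B}_\delta(x)$ for open and closed balls and $Q^\circ$ for the polar of a cone $Q$. The tangent cone $\mathcal T_Q$, the regular and limiting normal cones $\hat{\mathcal N}_Q$ and $\mathcal N_Q$, and the regular and limiting subdifferentials $\hat\partial$ and $\partial$ are those of [16].

For $x^*\in\mathcal X(p^*)$ we let $A$ be the Jacobian matrix of $F(\cdot,p^*)$ at $x^*$, and we put

$$
c:=\nabla_xf(x^*,p^*),\qquad T:=\mathcal T_\Lambda(F(x^*,p^*)).
$$

The Lagrangian is $\mathcal L(x,p;\eta):=f(x,p)+\eta^TF(x,p)$. The components of $\eta$ that correspond to $(G_i,H_i)$ are denoted by $(u_i,v_i)$.

### 2.1. Variational analysis

An *elementary cone* is a Cartesian product of copies of $\mathbb R$, $\mathbb R_-$, $\{0\}$ and $C$. The coordinates belonging to the factors $\mathbb R$ are called *free*. Both $\Lambda$ and $T$ are elementary cones, and the nonfree coordinates of $T$ are the *active* ones, those with $F_j(x^*,p^*)=0$. For $a>0$,

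$$
\hat{\mathcal N}_C(0,0)=\mathbb R^2_-,\qquad \hat{\mathcal N}_C(0,a)=\mathbb R\times\{0\},\qquad \hat{\mathcal N}_C(a,0)=\{0\}\times\mathbb R .
$$

The following properties of an elementary cone $Q$ at a point $s\in Q$ are checked factor by factor.

- **(E1)** $Q$ coincides with $s+\mathcal T_Q(s)$ near $s$, and $\hat{\mathcal N}_Q(s)=\mathcal T_Q(s)^\circ$.
- **(E2)** $\mathcal T_Q(s)$ is an elementary cone that depends only on the signs of the coordinates of $s$. Its free coordinates are those of $Q$ together with those where $s_j\ne0$.
- **(E3)** $\mathcal N_{\mathcal T_Q(s)}(0)=\mathcal N_Q(s)\subseteq\mathcal N_Q(0)=\bigcup_{s'\in Q}\hat{\mathcal N}_Q(s')$.

The sets of S- and M-multipliers at $x^*$ are

$$
\mathbb S(x^*):=\{\eta\in T^\circ\mid c+A^T\eta=0\},\qquad \mathbb M(x^*):=\{\eta\in\mathcal N_T(0)\mid c+A^T\eta=0\}.
$$

The MPEC-LICQ means that the active rows of $A$ are linearly independent. The MPEC-NNAMCQ means that $\ker A^T\cap\mathcal N_T(0)=\{0\}$. The MPEC-RCR condition concerns the sets of active indices that contain all coordinates belonging to factors $\{0\}$ of $T$. It requires that, for each such set, the gradients $\nabla_xF_j$ have constant rank near $(x^*,p^*)$.

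We denote the solution set of a shifted linearized system by

$$
W_Q(y):=\{w\in\mathbb R^{n_1}\mid y+Aw\in Q\}.
$$

The point $x^*$ is *B-stationary* if $c^Tw\ge0$ for all $w\in W_T(0)$.

**LEMMA 2.1** (see [8, Lemma 3.10] and [16, Example 9.44]). (i) *If the MPEC-NNAMCQ holds at $x^*$, then there is $\kappa_0>0$ such that, for all $(x,p,y)$ near $(x^*,p^*,0)$,*

$$
\operatorname{dist}\big(x,\{x'\mid F(x',p)+y\in\Lambda\}\big)\le\kappa_0\operatorname{dist}(F(x,p)+y,\Lambda).
$$

(ii) *If $Q$ is an elementary cone with $\ker A^T\cap\mathcal N_Q(0)=\{0\}$, then there is $\kappa_Q>0$ such that*

$$
\operatorname{dist}(w,W_Q(y))\le\kappa_Q\operatorname{dist}(y+Aw,Q)\qquad\text{for all } w,y. \tag{2.1}
$$

Part (i) is the cited lemma with parameter $(p,y)$. In (ii), the local estimate becomes global by homogeneity. By (E3), the hypothesis of (ii) passes from $Q$ to its tangent cones. Part (i) also shows that a local minimizer satisfying the MPEC-NNAMCQ is B-stationary, because each $w\in W_T(0)$ yields feasible points $x^*+tw+o(t)$.

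*Restricted inf-compactness* holds around $p^*$ if $\mathcal V(p^*)$ is finite and there are a compact set $\Omega$ and $\epsilon_0>0$ such that $\mathcal O(p)\cap\Omega\neq\emptyset$ whenever $\|p-p^*\|<\epsilon_0$ and $\mathcal V(p)<\mathcal V(p^*)+\epsilon_0$. Our standing hypothesis is the following.

**(H)** Restricted inf-compactness holds around $p^*$, and the MPEC-NNAMCQ holds at every point of $\mathcal O(p^*)$.

**PROPOSITION 2.2** (see [8, Theorems 3.11 and 4.7, Corollary 4.8]). *Restricted inf-compactness implies that $\mathcal V$ is lower semicontinuous at $p^*$. Under* (H), *$\mathcal V$ is Lipschitzian around $p^*$. If moreover the perturbation is canonical, $\mathcal O(0)=\{x^*\}$, and the MPEC-RCR condition holds at $x^*$, then the directional derivative of $\mathcal V$ at $0$ exists in every direction $y$ and equals*

$$
\psi(y):=\min\{c^Tw\mid w\in W_T(y)\}.
$$

In particular, under (H), every sequence $p^k\to p^*$ has a subsequence along which suitable solutions $x^k\in\mathcal O(p^k)\cap\Omega$ converge to a point of $\mathcal O(p^*)$.

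### 2.2. Enhanced multipliers for smooth data

Following [8], an M-multiplier $\eta$ is *enhanced* if there is a sequence $z^k\to z^*:=(x^*,p^*)$ such that

$$
\eta_j\ne0\ \Longrightarrow\ \eta_jF_j(z^k)>0 . \tag{2.2}
$$

C-multipliers are defined like M-multipliers, except that only $u_iv_i\ge0$ is required when $G_i(z^*)=H_i(z^*)=0$. A C-multiplier is *enhanced* if (2.2) holds with both $G_i$ and $H_i$ replaced by $\min(G_i,H_i)$. In [8] these functions must also be differentiable at $z^k$. This is no restriction here, by Rademacher's theorem and the strictness of the inequalities.

The next observation shows that, for smooth data, the gain from enhanced M-multipliers lies in the constraint qualification, while the estimating set is unchanged. The argument by minimal support is taken from the theory of nonlinear programs [3].

**PROPOSITION 2.3.** *The M-multipliers and the enhanced M-multipliers have the same image under $\eta\mapsto\nabla_p\mathcal L(x^*,p^*;\eta)$. For canonical perturbations, every M-multiplier and every C-multiplier is enhanced.*

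*Proof.* Among the M-multipliers with a given image, choose $\eta$ with minimal support $J$. Membership in $\mathcal N_T(0)$ depends only on signs and is preserved when components are replaced by zero. If the full gradients $\nabla F_j(z^*)$, $j\in J$, were linearly dependent, we could move $\eta$ along a dependence relation until a first component vanishes, contradicting minimality. So there is $d$ with $\nabla F_j(z^*)^Td=\eta_j$ for $j\in J$. Since $F_j(z^*)=0$ for $j \in J$, the points $z^k=z^*+d/k$ satisfy (2.2) for large $k$.

For canonical perturbations take $z^k=(x^*,\eta/k)$ in the M-case. In the C-case use the same sequence, but shift both $G_i$ and $H_i$ by $(u_i+v_i)/k$. $\square$

## 3. Subdifferential of the value function

### 3.1. Upper estimate via shadow multipliers

**DEFINITION 3.1.** A vector $\eta$ with $c+A^T\eta=0$ is a *shadow multiplier* at $x^*\in\mathcal X(p^*)$ if, for every $\epsilon>0$, there is $s\in T$ such that

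$$
\eta\in\hat{\mathcal N}_T(s)\qquad\text{and}\qquad c^Tw\ge-\epsilon\|w\|\quad\text{for all } w\in W_T(s). \tag{3.1}
$$

The set of shadow multipliers is denoted by $\mathbb P(x^*)$.

This set depends only on $(c,A,T)$. An S-multiplier satisfies (3.1) with $s=0$. By (E3), the M-multipliers are obtained by dropping the second requirement in (3.1). Hence

$$
\mathbb S(x^*)\subseteq\mathbb P(x^*)\subseteq\mathbb M(x^*).
$$

The next lemma gives a finite form of the definition. It also shows that $\epsilon\|w\|$ can be replaced by a tolerance that is arbitrarily flat at zero, which is the reason why the estimate can be exact. Iterated tangent cones were used by Gfrerer [7] to derive optimality conditions, and they are analogous to Nesterov's lexicographic derivatives [15].

**LEMMA 3.2.** *Let $Q\subseteq\mathbb R^N$ be an elementary cone with $\ker A^T\cap\mathcal N_Q(0)=\{0\}$, and let $c+A^T\eta=0$. The following statements are equivalent.*

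(i) *For every $\epsilon>0$ there is $s\in Q$ such that $\eta\in\hat{\mathcal N}_Q(s)$ and $c^Tw\ge-\epsilon\|w\|$ on $W_Q(s)$.*

(ii) *There are $0\le k\le N$, cones $Q_0=Q,Q_1,\dots,Q_k$, and points $s^j\in Q_{j-1}$ with $Q_j=\mathcal T_{Q_{j-1}}(s^j)$, such that $\eta\in Q_k^\circ$ and*

$$
c^Tw\ge0\quad\text{for all } w\in W_{Q_{j-1}}(s^j),\qquad j=1,\dots,k. \tag{3.2}
$$

(iii) *For every $\delta>0$ and every nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$, there is $s\in Q$ with $\|s\|<\delta$ such that $\eta\in\hat{\mathcal N}_Q(s)$ and $c^Tw\ge-\omega(\|w\|)$ on $W_Q(s)$.*

*Proof.* (i) $\Rightarrow$ (ii). We argue by induction on the number of nonfree coordinates of $Q$, which will also bound $k$. Let $y^l\in Q$ satisfy (i) with $\epsilon=1/l$. This property is unaffected by positive scaling and by changes in the free coordinates, so we set the free coordinates of $y^l$ to zero. If some $y^l$ vanishes, then $\eta\in Q^\circ$ and we take $k=0$. Otherwise we may assume that $\|y^l\|=1$ and $y^l\to s^1$. By (2.1), every $w\in W_Q(s^1)$ is a limit of points of $W_Q(y^l)$. Hence (3.2) holds for $j=1$.

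By (E2), the cone $Q_1:=\mathcal T_Q(s^1)$ has fewer nonfree coordinates than $Q$, so it suffices to verify (i) for $Q_1$. Choose $\rho>0$ such that $Q$ and $s^1+Q_1$ agree on $\mathcal B_{2\rho}(s^1)$, and put $d^l:=y^l-s^1$. For large $l$ we have $\|d^l\|<\rho$, $d^l\in Q_1$ and $\eta\in\hat{\mathcal N}_{Q_1}(d^l)$. Let $w\in W_{Q_1}(d^l)$.

If $\|Aw\|\le\rho$, then $w\in W_Q(y^l)$, and so $c^Tw\ge-\|w\|/l$. If $\|Aw\|>\rho$, use (2.1) to find $w'\in W_{Q_1}(0)$ with $\|w-w'\|\le\kappa_{Q_1}\|d^l\|$. Small positive multiples of $w'$ belong to $W_Q(s^1)$, so $c^Tw'\ge0$. Therefore

$$
c^Tw\ge-\kappa_{Q_1}\|c\|\|d^l\|\ge-\rho^{-1}\kappa_{Q_1}\|c\|\|A\|\|d^l\|\,\|w\| .
$$

Since $d^l\to0$, statement (i) holds for $Q_1$.

(ii) $\Rightarrow$ (iii). We argue by induction on $k$. If $k=0$, take $s=0$; then $c^Tw=-\eta^TAw\ge0$ on $W_Q(0)$. Let $k\ge1$. After rescaling we may assume that $\|s^1\|<\delta/2$. Choose $\rho$ as above and $r>0$ with $\|A\|r\le\rho$. The induction hypothesis for $Q_1$ gives $d\in Q_1$ such that

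$$
\|d\|<\min(\rho,\delta/2),\qquad \kappa_Q\|c\|\|d\|\le\omega(r),\qquad \eta\in\hat{\mathcal N}_{Q_1}(d),
$$

and $c^Tw\ge-\omega(\|w\|)$ on $W_{Q_1}(d)$. Put $s:=s^1+d$. Then $s\in Q$, $\|s\|<\delta$ and $\eta\in\hat{\mathcal N}_Q(s)$.

Let $w\in W_Q(s)$. If $\|w\|\le r$, then $w\in W_{Q_1}(d)$, and the required inequality holds. If $\|w\|>r$, there is $w'\in W_Q(s^1)$ with $\|w-w'\|\le\kappa_Q\|d\|$. Then (3.2) gives $c^Tw\ge-\omega(r)\ge-\omega(\|w\|)$.

(iii) $\Rightarrow$ (i). Take $\omega(t)=\epsilon t$. $\square$

The proof of the upper estimate begins with the quadratic penalty that is customary for enhanced Fritz John conditions [3, 11]. Its last step uses the fact that the penalized minimizers are global over a fixed ball.

**THEOREM 3.3.** *Assume* (H). *Then*

$$
\partial\mathcal V(p^*)\subseteq\bigcup_{x^*\in\mathcal O(p^*)}\{\nabla_p\mathcal L(x^*,p^*;\eta)\mid\eta\in\mathbb P(x^*)\}. \tag{3.3}
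$$

*The inclusion remains true if $\eta$ is also required to be both an enhanced M-multiplier and an enhanced C-multiplier.*

*Proof.* Let $\zeta\in\partial\mathcal V(p^*)$, and choose $p^k\to p^*$ and $\zeta^k\in\hat\partial\mathcal V(p^k)$ with $\zeta^k\to\zeta$. We may assume that there are $x^k\in\mathcal O(p^k)$ with $x^k\to x^*\in\mathcal O(p^*)$ and $\|x^k-x^*\|<1$.

*Step 1: construction of $\eta$.* Choose $\delta_k>0$ such that

$$
\mathcal V(p)\ge\mathcal V(p^k)+(\zeta^k)^T(p-p^k)-\tfrac1k\|p-p^k\|\qquad\text{for } p\in\bar{\mathcal B}_{\delta_k}(p^k).
$$

Put $D_k:=\bar{\mathcal B}_1(x^*)\times\bar{\mathcal B}_{\delta_k}(p^k)$. Then $(x^k,p^k)$ is the unique minimizer of

$$
\Phi_k(x,p):=f(x,p)+\|x-x^k\|^2-(\zeta^k)^T(p-p^k)+\tfrac2k\|p-p^k\|
$$

on $D_k\cap F^{-1}(\Lambda)$. By compactness, the minimizers of $\Phi_k+\frac l2\operatorname{dist}^2(F,\Lambda)$ on $D_k$ converge to $(x^k,p^k)$ as $l\to\infty$. Fix $l=l_k$ so large that such a minimizer $z^k=(\tilde x^k,\tilde p^k)$ lies in the interior of $D_k$ and within distance $1/k$ of $(x^k,p^k)$. Let $\sigma^k$ be a nearest point of $\Lambda$ to $F(z^k)$, and put

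$$
y^k:=\sigma^k-F(z^k),\qquad s^k:=\sigma^k-F(x^*,p^*),\qquad \eta^k:=-l_ky^k .
$$

Then $y^k\to0$, $s^k\to0$, and $\eta^k\in\hat{\mathcal N}_\Lambda(\sigma^k)=\hat{\mathcal N}_T(s^k)$ for large $k$. The point $z^k$ also minimizes $\Phi_k+\frac{l_k}2\|F-\sigma^k\|^2$ on $D_k$. Consequently

$$
\|\nabla_x\mathcal L(z^k;\eta^k)\|\le 2/k,\qquad\|\nabla_p\mathcal L(z^k;\eta^k)-\zeta^k\|\le2/k .
$$

If $\{\eta^k\}$ were unbounded, normalization would produce a unit vector in $\ker A^T\cap\mathcal N_T(0)$. So we may assume that $\eta^k\to\eta$, and then $c+A^T\eta=0$ and $\zeta=\nabla_p\mathcal L(x^*,p^*;\eta)$. By (E2), we may also assume that the closed cone $\hat{\mathcal N}_T(s^k)$ does not depend on $k$. Thus $\eta\in\hat{\mathcal N}_T(s^k)$ for all $k$.

*Step 2: $\eta$ is enhanced in both senses.* If $\eta_j\neq0$, then $\eta_j^k$ has the same sign for large $k$. By (E1) and (E2), $\sigma_j^k=0$. So $\eta^k_j=l_kF_j(z^k)$, and (2.2) holds.

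If $u_i<0$, it follows that $\min(G_i,H_i)(z^k)<0$. If $u_i>0$, then $G_i(z^k)>0$, and $(G_i,H_i)(z^k)$ has a nearest point in $C$ with first coordinate zero. This forces $H_i(z^k)\ge G_i(z^k)$, since otherwise $(G_i(z^k),0)$ would be strictly nearer. Hence $\min(G_i,H_i)(z^k)>0$. The same argument applies to $v_i$.

*Step 3: $\eta$ is a shadow multiplier.* Suppose that it is not. Then there are $\epsilon>0$ and $w^k\in W_T(s^k)$ with $c^Tw^k<-\epsilon\|w^k\|$ for all $k$. If $\|w^k\|$ were bounded away from zero along a subsequence, a cluster point $\bar w$ of $w^k/\|w^k\|$ along it would satisfy $A\bar w\in T$ and $c^T\bar w\le-\epsilon$. This contradicts the B-stationarity of $x^*$. Hence $w^k\to0$.

For large $k$ we therefore have $\sigma^k+Aw^k\in\Lambda$. Since $F$ is $C^1$,

$$
F(\tilde x^k+w^k,\tilde p^k)+y^k=\sigma^k+Aw^k+o(\|w^k\|).
$$

Lemma 2.1(i) gives points $\hat x^k=\tilde x^k+w^k+o(\|w^k\|)$ with $F(\hat x^k,\tilde p^k)+y^k\in\Lambda$. Thus

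$$
\operatorname{dist}(F(\hat x^k,\tilde p^k),\Lambda)\le\|y^k\|=\operatorname{dist}(F(z^k),\Lambda).
$$

On the other hand, $\nabla_x\Phi_k(x,\tilde p^k)\to c$ as $k\to\infty$ and $x\to x^*$. Hence

$$
\Phi_k(\hat x^k,\tilde p^k)-\Phi_k(z^k)=c^Tw^k+o(\|w^k\|)<0
$$

for large $k$. Since $(\hat x^k,\tilde p^k)\in D_k$, this contradicts the minimality of $z^k$. $\square$

The following example shows that Theorem 3.3 can be strictly sharper than [8, Theorems 4.7 and 4.15] taken together.

*Example* 3.4. Let $K>0$, and consider the canonical perturbation of

$$
\min\ K(x_2+x_4)+\|x\|^2\quad\text{s.t.}\quad x_1+x_2-x_3-x_4=0,\quad 0\le x_1\perp x_2\ge0,\quad 0\le x_3\perp x_4\ge0 .
$$

The unique solution is $x^*=0$. The solutions of $c+A^T\eta=0$ are

$$
\eta(\mu)=(\mu;\ -\mu,\,-K-\mu;\ \mu,\,\mu-K),\qquad\mu\in\mathbb R,
$$

and $\eta(\mu)$ is an M-multiplier exactly when $\mu\in\{0,K,-K\}$. The same computation with $K=0$ verifies the MPEC-NNAMCQ. Since the objective is coercive, (H) holds. By Proposition 2.3, all three M-multipliers belong to both enhanced estimates.

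Now $\eta(-K)\in\hat{\mathcal N}_T(s)$ forces $s=(0;0,t;0,0)$ with $t>0$. The vector $w=(t,-t,0,0)$ belongs to $W_T(s)$ and satisfies $c^Tw=-K\|w\|/\sqrt2$. So $\eta(-K)$ is not a shadow multiplier, and by symmetry neither is $\eta(K)$. Theorem 3.3 gives $\partial\mathcal V(0)=\{\eta(0)\}$, and hence $\mathcal V$ is strictly differentiable at $0$.

Directional normal cones do not exclude $\eta(\pm K)$ in all directions either. Along $(x,p)=(w,-Aw)$, the functions $f$ and $\mathcal V$ have the same derivative and the constraint map has derivative zero. The corresponding directional normal cone to $\Lambda$ is therefore the whole limiting normal cone.

### 3.2. Exact formulas for canonical perturbations

For canonical perturbations we have $\nabla_p\mathcal L=\eta$. If $\mathcal O(0)=\{x^*\}$, then (3.3) reads $\partial\mathcal V(0)\subseteq\mathbb P(x^*)$.

Equality requires a further hypothesis, even for nonlinear programs. In the example of Gauvin and Tolle [5], $f(x)=-x_2$ and $g(x)=(x_2+x_1^2,\,x_2-x_1^2)$. Here $\mathcal V(p)=\max(p_1,(p_1+p_2)/2)$, and $\partial\mathcal V(0)$ is only half of the segment of multipliers.

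Put $R(x):=F(x)-F(x^*)-A(x-x^*)$.

**THEOREM 3.5.** *Let the perturbation be canonical, assume* (H), *and let $\mathcal O(0)=\{x^*\}$. Suppose that*

$$
\theta(x):=f(x)-f(x^*)-c^T(x-x^*)-\kappa_T\|c\|\,\|R(x)\|>0 \tag{3.4}
$$

*for all $x\ne x^*$ near $x^*$. Then $\partial\mathcal V(0)=\mathbb P(x^*)$.*

*Proof.* Assume that $x^*=0$ and $f(0)=0$. Choose $r,\delta>0$ so small that the following hold whenever $\|x\|\le r$ and $\|p\|<\delta$:

- $\theta(x)>0$ unless $x=0$, and $\kappa_T\|R(x)\|\le\|x\|$;
- $x\in\mathcal X(p)$ if and only if $p+Ax+R(x)\in T$;
- $\mathcal V$ is continuous at $p$, and $\mathcal O(p)$ meets $\bar{\mathcal B}_r(0)$.

The last requirement can be met by Proposition 2.2 and the uniqueness of $x^*$. For $x\in\mathcal X(p)\cap\bar{\mathcal B}_r(0)$, estimate (2.1) gives $w\in W_T(p)$ with $\|w-x\|\le\kappa_T\|R(x)\|$. This point satisfies

$$
\|w\|\le2\|x\|,\qquad f(x)\ge c^Tw+\theta(x). \tag{3.5}
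$$

Let $\eta\in\mathbb P(x^*)$, and apply Lemma 3.2(iii) with

$$
\omega(t):=\tfrac12\min\{\theta(x)\mid\min(t/2,r)\le\|x\|\le r\}.
$$

We obtain arbitrarily small $s\in T$, with $\|s\|<\delta$, such that $\eta\in\hat{\mathcal N}_T(s)$ and $c^Tw\ge-\omega(\|w\|)$ on $W_T(s)$. By (3.5), $f(x)\ge\theta(x)/2$ on $\mathcal X(s)\cap\bar{\mathcal B}_r(0)$. Since $0\in\mathcal X(s)$, it follows that $\mathcal V(s)=0$ and $\mathcal O(s)\cap\bar{\mathcal B}_r(0)=\{0\}$.

For $p$ near $s$, choose $x(p)\in\mathcal O(p)\cap\bar{\mathcal B}_r(0)$ and a corresponding point $w(p)$ as in (3.5). By continuity of $\mathcal V$, every cluster point of $x(p)$ as $p\to s$ lies in $\mathcal O(s)$. Hence $x(p)\to0$ and $w(p)\to0$. The point $p+Aw(p)\in T$ is thus close to $s$, and (E1) gives $\eta^T(p+Aw(p)-s)\le0$. Therefore

$$
\mathcal V(p)\ge c^Tw(p)=-\eta^TAw(p)\ge\mathcal V(s)+\eta^T(p-s)
$$

for all $p$ near $s$. So $\eta\in\hat\partial\mathcal V(s)$, and letting $s\to0$ gives $\eta\in\partial\mathcal V(0)$. The opposite inclusion is Theorem 3.3. $\square$

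**COROLLARY 3.6.** *Let the perturbation be canonical and assume* (H).

(i) *If $F$ is affine, $f$ is strictly convex, and $\mathcal O(0)=\{x^*\}$, then $\partial\mathcal V(0)=\mathbb P(x^*)$.*

(ii) *Let $f$ and $F$ be $C^{1,1}$ near $x^*\in\mathcal O(0)$, and let $\mathcal V_\rho$ be the value function for the objective $f+\rho\|\cdot-x^*\|^2$. Then $\partial\mathcal V_\rho(0)=\mathbb P(x^*)$ for all sufficiently large $\rho$.*

*Proof.* In (i) we have $R=0$, and (3.4) is the strict gradient inequality.

In (ii), the modified problem has the same data $(c,A,T)$ and the unique solution $x^*$. It satisfies (3.4) for large $\rho$, since the Taylor remainders of $f$ and $F$ are $O(\|x-x^*\|^2)$. For small $p$ we have $f\ge\mathcal V(0)-1$ on $\mathcal X(p)$. So the feasible points with modified objective value at most $\mathcal V(0)+1$ lie in a fixed ball, which gives restricted inf-compactness. $\square$

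We can now show that the set $\mathbb P(x^*)$ in (3.3) is the smallest possible.

**COROLLARY 3.7.** *Let $x^*\in\mathcal X(p^*)$ be a B-stationary point of an arbitrary problem $(\mathrm{MPEC}_{p^*})$ at which the MPEC-NNAMCQ holds. For large $\rho$, the canonically perturbed problem*

$$
\min_\xi\ c^T\xi+\rho\|\xi\|^2\quad\text{s.t.}\quad F(x^*,p^*)+A\xi+y\in\Lambda \tag{3.6}
$$

*satisfies* (H) *at $y=0$, has the unique solution $\xi=0$ there, and has $\mathbb P(x^*)$ as its set of shadow prices.*

*Consequently, suppose that a rule assigns a set of multipliers to the data $(c,A,F(x^*,p^*))$, and that these sets can replace $\mathbb P(x^*)$ in* (3.3) *for all problems satisfying* (H). *Then the assigned set contains $\mathbb P(x^*)$ at every solution of every such problem.*

*Proof.* For $y=0$, the feasible region of (3.6) agrees with $W_T(0)$ on some ball $\mathcal B_r(0)$. If $\rho>\|c\|/r$, the objective is positive at every nonzero feasible point, both inside and outside this ball. It is also coercive. Corollary 3.6(i) gives the first assertion, and the second follows by applying the rule to (3.6). $\square$

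The next result shows that both $\mathbb S(x^*)$ and $\mathbb M(x^*)$ occur as special cases of $\mathbb P(x^*)$. It also characterizes B-stationarity by one multiplier, whereas the characterizations in [6, 21] use families of M-multipliers.

**COROLLARY 3.8.** *Let the MPEC-NNAMCQ hold at $x^*\in\mathcal X(p^*)$.*

(i) *$\mathbb P(x^*)\neq\emptyset$ if and only if $x^*$ is B-stationary.*

(ii) *If the MPEC-LICQ holds, then $\mathbb P(x^*)=\mathbb S(x^*)$.*

(iii) *If $W_T(y)$ is a singleton for every $y$, then $\mathbb P(x^*)=\mathbb M(x^*)$.*

*Proof.* (i) If $x^*$ is B-stationary, then $\mathbb P(x^*)$ is the subdifferential of a locally Lipschitzian function by Corollary 3.7, so it is nonempty. Conversely, let (3.1) hold and let $w\in W_T(0)$. For every $t>0$, the set $W_T(s)$ contains a point within distance $\kappa_T\|s\|$ of $tw$. Letting $t\to\infty$ gives $c^Tw\ge-\epsilon\|w\|$, and $\epsilon$ is arbitrary.

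(ii) Let $\eta\in\mathbb P(x^*)$ and $s\in T$. There is $w$ such that $Aw$ agrees with $s$ on the active coordinates. Then $w\in W_T(0)$, and (i) gives $\eta^Ts=-c^Tw\le0$.

(iii) Here $W_T(s)=\{0\}$ for all $s\in T$, so the second requirement in (3.1) always holds. $\square$

Under the MPEC-RCR condition, the growth condition (3.4) can be omitted for almost all objective gradients. Let $Y$ be the span of the active rows of $A$. Under (H), the gradient $c$ at a solution lies in $Y$. The gradients for which $x^*$ is B-stationary form a set with nonempty interior in $Y$, since this set contains $-A^TT^\circ$.

**THEOREM 3.9.** *Let the perturbation be canonical, and let the MPEC-NNAMCQ and the MPEC-RCR condition hold at $x^*\in\mathcal X(0)$. There is a semialgebraic set $E\subseteq Y$ with $\dim E<\dim Y$, depending only on $(A,T)$, that has the following property. If $f$ is any $C^1$ objective for which restricted inf-compactness holds, $\mathcal O(0)=\{x^*\}$, and $\nabla f(x^*)\notin E$, then $\partial\mathcal V(0)=\mathbb P(x^*)$.*

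*Proof.* Let $P$ be the orthogonal projection onto $Y$. Note that $w\in W_T(y)$ if and only if $Pw\in W_T(y)$. Let $\Gamma$ be the set of pairs $(c',\eta')$ with $c'+A^T\eta'=0$ for which there are $s\in T$ and $\epsilon>0$ such that

$$
\eta'\in\hat{\mathcal N}_T(s),\qquad (c')^Tw\ge\epsilon\|Pw\|\quad\text{for all } w\in W_T(s). \tag{3.7}
$$

This is a semialgebraic subset of $Y\times\mathbb R^N$. By Hardt's theorem [4, Theorem 9.3.2], there is a finite semialgebraic partition of $Y$ such that, over each part, the pair $(\operatorname{cl}\Gamma,\Gamma)$ is fiberwise homeomorphic to a product. Over the interior of a part, $\Gamma$ is dense in $\operatorname{cl}\Gamma$, and hence the same is true in each fiber. So the fibers satisfy

$$
(\operatorname{cl}\Gamma)_{c'}=\operatorname{cl}(\Gamma_{c'}) \tag{3.8}
$$

for all $c'$ outside a semialgebraic set of dimension less than $\dim Y$. Let $E$ be the union of this set and all proper subspaces of $Y$ spanned by active rows of $A$. Let $f$ be as in the statement and $c=\nabla f(x^*)$.

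We first show that $\mathbb P(x^*)\subseteq(\operatorname{cl}\Gamma)_c$. Let $\eta\in\mathbb P(x^*)$ and $\epsilon>0$, and take $s$ as in (3.1). Let $Z$ be the set of active indices with $s_j=0$. The vector $\eta$ is supported in $Z$ and $c=-A^T\eta\notin E$, so the rows indexed by $Z$ span $Y$. Thus

$$
\sum_{j\in Z}|(Aw)_j|\ge\gamma\|Pw\|\qquad\text{for all } w,
$$

where $\gamma>0$ can be chosen to serve for all of the finitely many spanning sets $Z$. Define $\nu_j:=-1$ on the $g$-coordinates in $Z$, $\nu_j:=1$ on the $G$- and $H$-coordinates in $Z$, and $\nu_j:=0$ elsewhere. Then $\nu^Ts'=\sum_{j\in Z}|s_j'|$ for $s'\in T$, and so $-\nu\in\hat{\mathcal N}_T(s)$. For $w\in W_T(s)$ we have

$$
\nu^TAw\ge\gamma\|Pw\|,\qquad c^Tw=c^TPw\ge-\epsilon\|Pw\|.
$$

Hence the pair $\big(c+(2\epsilon/\gamma)A^T\nu,\ \eta-(2\epsilon/\gamma)\nu\big)$ satisfies (3.7). Letting $\epsilon\downarrow0$ proves the claim.

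We next show that $\Gamma_c\subseteq\partial\psi(0)$, where $\psi$ is the function in Proposition 2.2. Let $(c,\eta)$ satisfy (3.7). Then $\psi(s)=0$. By (2.1), every $w\in W_T(y)\cap Y$ satisfies

$$
c^Tw\ge\epsilon\|w\|-\kappa_T(\epsilon+\|c\|)\|y-s\| .
$$

Suppose that $c^Tw<\eta^T(y-s)$. Then $\|w\|$ is at most a fixed multiple of $\|y-s\|$. For $y$ near $s$, (E1) now gives $\eta^T(y+Aw-s)\le0$, which contradicts the supposition. So $\psi(y)\ge\eta^T(y-s)$ near $s$. By homogeneity, $\eta\in\hat\partial\psi(ts)$ for all $t>0$, and hence $\eta\in\partial\psi(0)$.

By Proposition 2.2, the epigraph of $\psi$ is the tangent cone to the epigraph of $\mathcal V$ at $(0,\mathcal V(0))$. Limiting normals to a tangent cone of a locally closed set are limiting normals to the set [16, Proposition 6.27(a)]. Hence $\partial\psi(0)\subseteq\partial\mathcal V(0)$. Together with (3.8) and Theorem 3.3, this gives

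$$
\mathbb P(x^*)\subseteq\operatorname{cl}(\Gamma_c)\subseteq\partial\psi(0)\subseteq\partial\mathcal V(0)\subseteq\mathbb P(x^*). \qquad\square
$$

## 4. Complexity of recognizing shadow prices

Given $m_1,m_2,m$ and rational data $(A,c,\eta)$, consider

$$
\min_x\ c^Tx+\|x\|^2\quad\text{s.t.}\quad Ax+p\in\Lambda . \tag{4.1}
$$

Here $T=\Lambda$ at $x^*=0$. Call the instance *admissible* if $0$ is B-stationary and satisfies the MPEC-NNAMCQ. Then (H) holds, $\mathcal O(0)=\{0\}$, and $\partial\mathcal V(0)=\mathbb P(0)$ by Corollary 3.6(i). The problem SHADOW PRICE asks whether the instance is admissible and $\eta\in\partial\mathcal V(0)$.

Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. The following problem is $\Sigma_2^p$-complete [18]: given a formula $\varphi(\alpha,\beta)$ in conjunctive normal form with at most three literals per clause, decide whether

$$
\text{there is }\alpha\in\{0,1\}^n\text{ such that }\varphi(\alpha,\beta)\text{ is false for all }\beta\in\{0,1\}^{n'}. \tag{4.2}
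$$

**THEOREM 4.1.** SHADOW PRICE *is $\Sigma_2^p$-complete. It remains $\Sigma_2^p$-hard on admissible instances with polynomially bounded integer data in which $\eta$ is an M-multiplier and either $\eta\in\partial\mathcal V(0)$ or $\operatorname{dist}(\eta,\partial\mathcal V(0))\ge1$.*

*Proof. Membership.* A failure of admissibility is witnessed by a sign pattern and a solution of a linear system, so admissibility is in coNP. For an admissible instance, we guess the points $s^1,\dots,s^k$ of Lemma 3.2(ii). The condition $\eta\in Q_k^\circ$ is a sign check, and (3.2) is in coNP. It remains to bound the encoding size of the points $s^j$.

Let $Q'$ be one of the convex pieces of $Q_{j-1}$ obtained by choosing a half-axis in each factor $C$. The cone

$$
\{(s,t)\mid s+Aw\in Q'\text{ and }c^Tw\le t\text{ for some }w\}
$$

is generated by vectors of polynomial size. It is therefore described by homogeneous inequalities, each of polynomial size [17, Theorem 10.2]. Condition (3.2) fails on $Q'$ exactly when this cone contains $(s^j,t)$ for some $t<0$. We eliminate the single variable $t$ by the Fourier–Motzkin method. It follows that the validity of (3.2) and the cone $Q_j$ depend only on the signs at $s^j$ of finitely many linear forms, each of polynomial size. By homogeneity and the same theorem, every realizable sign pattern is realized by a rational point of polynomial size, regardless of the number of forms.

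*Construction.* Given $\varphi$, put $K:=2n+n'+1$. The vector $x$ consists of variables $t,\tau,e$, variables $a_i,\bar a_i$ for the literals $\alpha_i,\neg\alpha_i$, and variables $b_j,\bar b_j$ for the literals $\beta_j,\neg\beta_j$. For a clause $D$, let $\ell_D(x)$ be the sum of the variables of its literals. Define

$$
c^Tx:=-Kt+4Ke+\tau+\sum_i(a_i+\bar a_i)+\sum_j(b_j+\bar b_j),
$$

and impose, for all $i$, $j$ and $D$,

$$
\begin{gathered}
0\le t\perp e-t-\tau\ge0,\qquad 0\le\bar a_i\perp e-a_i\ge0,\qquad 0\le b_j\perp\bar b_j\ge0,\\
\tau\ge0,\qquad e\ge0,\qquad a_i\ge0,\qquad \ell_D(x)+e-t\ge0 .
\end{gathered}
$$

We keep the inequalities in the form "$\ge0$," which only reverses the signs of the corresponding components of $F$, $s$ and $\eta$. Normal vectors are then nonpositive on the inequality rows.

Each variable occurs exactly once as a row by itself, and we call these the *bound rows*. The other rows, $e-t-\tau$, $e-a_i$ and $\ell_D+e-t$, are indexed by $0$, $i$ and $D$. On the bound row of each variable, let $\eta$ be the negative of its cost coefficient, and let $\eta$ vanish on the other rows. Then $\eta$ is an M-multiplier, and its only positive component is on the bound row of $t$.

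*Admissibility.* The constraints imply $t\le e$, so $c^Tx\ge0$ on $W_\Lambda(0)$. Let $\eta'\in\ker A^T\cap\mathcal N_\Lambda(0)$. Then $\eta'_D\le0$ for every clause. The columns of $\tau$ and $a_i$ give $\eta'_0\le0$ and $\eta'_i\le0$. The column of $e$ gives

$$
\eta_0'+\sum_i\eta_i'+\sum_D\eta_D'\ge0 .
$$

So all these components vanish, and then so do the components on the bound rows. Thus the MPEC-NNAMCQ holds.

*Suppose that* (4.2) *holds,* with witness $\alpha$. Let $s_0:=1$, let $s_i:=K$ when $\alpha_i$ is true, and let all other components of $s$ vanish. Then $s\in\Lambda$ and $\eta\in\hat{\mathcal N}_\Lambda(s)$. Let $x\in W_\Lambda(s)$. All variables are nonnegative, and row $0$ gives $t\le1+e$. We distinguish two cases.

(a) Suppose that $\bar a_i>0$ for some $i$ with $\alpha_i$ true. Complementarity gives $a_i=K+e$, and so $c^Tx\ge-K(1+e)+4Ke+K\ge0$.

(b) Otherwise, $\bar a_i=0$ whenever $\alpha_i$ is true, while row $i$ gives $a_i\le e$ whenever $\alpha_i$ is false. Declare $\beta_j$ to be true if and only if $b_j>0$. The variable of every literal that is false under $(\alpha,\beta)$ is then at most $e$. Some clause $D$ is false, so $t\le\ell_D(x)+e\le4e$. Again $c^Tx\ge0$.

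Hence $\eta\in\mathbb P(0)=\partial\mathcal V(0)$.

*Suppose that* (4.2) *fails.* Let $\|\eta'-\eta\|<1$ and $\eta'\in\hat{\mathcal N}_\Lambda(s)$. The vector $\eta'$ is nonzero on all bound rows and positive on that of $t$. Hence $s$ vanishes on the bound rows and $s_0>0$, while $s_i\ge 0$ and $s_D\ge0$. After scaling, $s_0=1$.

Declare $\alpha_i$ to be true if and only if $s_i\ge1$, and choose $\beta$ such that $\varphi(\alpha,\beta)$ is true. Put

$$
t=1,\quad\tau=e=0,\quad(b_j,\bar b_j)=(\beta_j,1-\beta_j),\quad
(a_i,\bar a_i)=\begin{cases}(1,0)&\text{if }s_i\ge1,\\(s_i,1)&\text{if }s_i<1.\end{cases}
$$

The shifted complementarity constraints hold. Every true literal has its variable equal to $1$, so the clause rows hold as well. Thus $x\in W_\Lambda(s)$. Moreover,

$$
c^Tx\le-K+2n+n'=-1,\qquad\|x\|\le\sqrt K.
$$

So no $s$ satisfies (3.1) for $\eta'$ when $\epsilon<1/\sqrt K$. Therefore $\eta'\notin\mathbb P(0)$, and $\operatorname{dist}(\eta,\partial\mathcal V(0))\ge1$. $\square$

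By Proposition 2.3, the vector $\eta$ in this construction is an enhanced M-multiplier and an enhanced C-multiplier, whether or not (4.2) holds. The following corollary shows that a similar gap must be expected for any other enhancement that can be verified efficiently.

**COROLLARY 4.2.** *Consider a rule that accepts $(A,c,\eta)$ if and only if there is a certificate of polynomial size that passes a polynomial-time test. If the rule accepts exactly the elements of $\partial\mathcal V(0)$ on all admissible instances of* (4.1), *then $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* The reduction above would place (4.2) in NP. Then $\mathrm{coNP}\subseteq\Sigma_2^p\subseteq\mathrm{NP}$, and hence $\mathrm{NP}=\mathrm{coNP}$. $\square$
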